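# Efficient Inductive Matrix Completion Under Sparse Factor Models: Rates and Low-Degree Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

In inductive matrix completion (IMC) with sparse factors, an exhaustive likelihood search has error proportional to the number of nonzero factor entries per observation. The dimensions of the matrix enter that bound only through a logarithm. This paper asks what rate an efficient estimator can attain, and whether it is equally indifferent to the shape of the matrix. For Gaussian features and Gaussian noise, we give a polynomial-time estimator and a lower bound against every estimator that has low degree in the features, with arbitrary dependence on the observed entries. For bounded rank, and sparsity at most the square root of the number of features, the two bounds determine the rate up to logarithms. This rate depends polynomially on the dimensions and is not monotone in them: at a fixed sample size, adding rows can first raise the error and then lower it abruptly by a polynomial factor. With unequal sparsities, the computational gap can also be absent at small sample sizes and open as more entries are observed.

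## 1. Introduction

The sparse factor model for IMC describes a matrix $X^*\in\mathbb R^{n_1\times n_2}$ as

$$X^*=AW^*B=AP^*Q^*B. \tag{1}$$

The feature matrices $A\in\mathbb R^{n_1\times r_1}$ and $B\in\mathbb R^{r_2\times n_2}$ are known. The unknown factors have inner dimension $r$ and satisfy $\|P^*\|_0\le k_1$ and $\|Q^*\|_0\le k_2$.

Soni, Chevalier and Jain [1] studied this model with $m$ randomly observed entries. Under Gaussian noise of variance $\sigma^2$, their $\ell_0$-penalized estimator has per-entry squared error

$$(\sigma^2+X_{\max}^2)\,\frac{k_1+k_2}{m} \tag{2}$$

up to logarithms, where $X_{\max}$ bounds the entries of $X^*$. Completion without features has rate $r(n_1+n_2)/m$, so (2) suggests that features and sparsity remove the dependence on the size of the matrix.

The estimator behind (2) searches an exponentially large set. We ask what replaces (2) under a computational constraint. The dimensions should matter here, because they determine how often two observations share a row or a column. Such coincidences hardly affect an exhaustive search, but they give an efficient algorithm new statistics to use.

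### 1.1 Related Works

Efficient algorithms for dense IMC [2, 3], including the recent noisy analysis of Yang and Ma [4], use a sample size at least linear in the number of features. Group-sparse factors are studied in [5].

For sparse rank-one matrices under independent Gaussian measurements, combinations of standard convex penalties have a cost quadratic in the sparsity [6]. Nearly linear costs are known for factors with dominant entries [7], for norms not known to be computable efficiently [8, 9], and for specially nested measurements [10]. The nested design is the closest precedent for our case $n_i\approx k_i$. We know of no earlier upper or lower bound that describes the dependence on $n_1$ and $n_2$ across their range.

The ingredients of our algorithm have precedents. These are diagonal thresholding [11], the squared-response statistic of sparse phase retrieval and volatility models [12, 13], cross-products within a regression task [14], diagonal deletion for unbalanced matrices [15], and approximate projection onto sparse low-rank matrices [16].

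Low-degree estimation bounds were developed by Schramm and Wein [17]. For independent samples, Arpino and Venkataramanan [18] established a quadratic low-degree barrier for mixed sparse regression and sparse phase retrieval. Our observations are dependent, since they reuse features. To treat them, we combine the hidden-direction Hermite calculation of [19], approximate orthonormality in the spirit of [20], and the channel comparison used in information percolation [21, 22].

### 1.2 Specific Contributions

Theorem 1 gives a polynomial-time error bound that is proportional to the noise variance, apart from a negligible term. It assumes nothing about the condition number of $W^*$ or the sizes of its nonzero factor entries.

Theorem 2 shows that the term by which this rate exceeds $(k_1+k_2)/m$ is necessary for low-degree estimators. It concerns estimation error directly and holds at every noise level. As with other low-degree results, it is unconditional for its class of estimators and is only evidence about general polynomial-time algorithms.

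### 1.3 Preliminaries

We write $n=\max\{n_1,n_2,r_1,r_2,3\}$, use $\|\cdot\|$ for the operator norm, and let $\lesssim$ hide absolute constants. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. We use four standard facts.

**(F1)** A polynomial $f$ of degree at most $D$ in independent standard Gaussians satisfies $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ for $q\ge2$ [23].

**(F2)** Independent centered symmetric random matrices $O_j$ of order at most $n$ satisfy [24]

$$\Big(\mathbb E\Big\|\sum_jO_j\Big\|^2\Big)^{1/2}\lesssim\Big(\log n\,\Big\|\sum_j\mathbb EO_j^2\Big\|\Big)^{1/2}+\log n\,\Big(\mathbb E\max_j\|O_j\|^2\Big)^{1/2}.$$

**(F3)** The singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [25].

**(F4)** Let $h_t$ be the orthonormal Hermite polynomials and $H_I(a)=\prod_lh_{I_l}(a_l)$. Then $zh_t(z)=\sqrt{t+1}\,h_{t+1}(z)+\sqrt t\,h_{t-1}(z)$. For a standard Gaussian vector $a$ and a unit vector $u$,

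$$\mathbb E[H_I(a)\mid u^\top a]=\sqrt{|I|!/I!}\;u^I\,h_{|I|}(u^\top a).$$

## 2. Problem Statement and Recovery Results

The rows $a_i$ of $A$ and the columns $b_j$ of $B$ are independent standard Gaussian vectors. There may be more features than rows or columns. We normalize $\|W^*\|_F\le1$, so that $X_{\max}$ is logarithmic in $n$ with high probability.

Each location belongs to the sample $\mathcal S$ independently with probability $\gamma=m/(n_1n_2)$. We observe

$$Y_{ij}=a_i^\top W^*b_j+\sigma\xi_{ij},\qquad(i,j)\in\mathcal S,$$

where the $\xi_{ij}$ are independent standard Gaussians. The parameters $r,k_1,k_2,\gamma,\sigma$ are known.

We consider two losses. The *completion loss* $\|\widehat X-X^*\|_F^2/(n_1n_2)$ is the loss of [1]. The *cold-start loss* $\|\widehat W-W^*\|_F^2$ is the mean squared prediction error for a new row and a new column.

Put $N_i=\min\{n_i,k_i^2\}$. For $\theta>0$, define

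$$G_\theta=\min\left\{\frac{\sqrt{N_1N_2}}m,\ \min_{i:\ n_i\ge\theta k_i^2}\frac{k_i}{\sqrt m}\right\},\qquad R_\theta=\frac{k_1+k_2}m+G_\theta, \tag{3}$$

where an empty minimum is $+\infty$. The parameter $\theta$ allows logarithmic slack around the transitions at $n_i=k_i^2$. In both theorems, $C$ is a sufficiently large absolute constant. The proofs appear in Section 3.

**Theorem 1.** *Let $\Lambda=(2r\log n)^C$. Suppose $n_i\ge\Lambda k_i$ for $i=1,2$, and $\Lambda R_\Lambda\le1/2$. There is a polynomial-time estimator $\widehat W$, with $\widehat X=A\widehat WB$, such that for every $W^*$ as above, with probability at least $0.99$, both losses are at most*

$$32\left(\Lambda\sigma^2R_\Lambda+n^{-10}\right).$$

An estimator has *feature degree $D$* if each of its entries is a polynomial of degree at most $D$ in the entries of $A$ and $B$. The coefficients may be arbitrary measurable functions of $\mathcal Y=(\mathcal S,Y_{\mathcal S})$. Thus feature degree zero already includes every method that ignores the features, whatever its running time.

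**Theorem 2.** *Let $D\ge1$ and $\Lambda=(2D\log n)^C$, and suppose $\Lambda\le k_i\le\min\{n_i,\sqrt{r_i}\}$ for $i=1,2$. Draw $u\in\mathbb R^{r_1}$ uniformly among vectors with $k_1$ nonzero entries, each equal to $\pm k_1^{-1/2}$. Draw $v\in\mathbb R^{r_2}$ independently in the same way with $k_2$. Let $W^*=\sqrt\nu\,uv^\top$, where $0<\nu\le1$ and*

$$\frac{\nu}{\nu+\sigma^2}\le\frac{G_{1/\Lambda}}{\Lambda}. \tag{4}$$

*Then every $\widehat X$ of feature degree $D$ has expected completion loss at least $0.99\nu$. Every $\widehat W$ of feature degree $D$ has expected cold-start loss at least $0.99\nu$.*

The zero estimator has expected loss $\nu$, so under (4) these estimators recover almost nothing. For $\sigma>0$ we may take $\nu=\min\{1,\sigma^2G_{1/\Lambda}/\Lambda\}$. If $G_{1/\Lambda}\ge\Lambda$, we may take $\nu=1$ even without noise.

The other term of $R_\theta$ is the usual parametric cost, which remains after revealing one factor and the support of the other. The assumption $k_i\ge\Lambda$ excludes no substantial gap, since without it $G_\theta\le\Lambda(k_1+k_2)/m$. We do not determine the optimal dependence on $r$, or the rate when $k_i>\sqrt{r_i}$.

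### 2.1 Implications for the Shape of the Matrix

Suppose $r$ and $D$ are polylogarithmic and the size conditions of both theorems hold. We suppress logarithms and write $R$ for the rate (3). The sample size at which recovery becomes possible, even without noise, is

$$m^*\approx k_1+k_2+\min\Big\{\sqrt{N_1N_2},\ \min_{i:\ n_i\ge k_i^2}k_i^2\Big\}.$$

Above it the error is $\sigma^2R$, capped at one. Three cases show how this differs from (2).

*Square matrices.* If $n_1=n_2$ and $k_1=k_2=k$, then

$$R\approx\frac{\min\{n_1,k^2\}}m.$$

For $\sqrt{n_1}\le k\ll n_1$, this is the rate of completion without features. Low-degree estimators obtain none of the improvement in (2).

*Unequal sparsities.* If $n_i\gg k_i^2$ and $k_1\le k_2$, then

$$R\approx\begin{cases}k_2/m,&m\le(k_2/k_1)^2,\\ k_1/\sqrt m,&(k_2/k_1)^2\le m\le k_2^2,\\ k_1k_2/m,&m\ge k_2^2.\end{cases}$$

When $k_2\gg k_1^2$, the algorithm needs only about $k_1+k_2$ entries and initially attains the parametric rate. The gap then opens as $m$ grows.

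*Adding rows.* Take $k_1=k$, $k_2=k^2$, $n_2=k^4$, $m=k^3$ and $n_1=k^t$. Then

$$R\approx\begin{cases}k^{t/2-1},&1<t<2,\\ k^{-1/2},&t>2.\end{cases}$$

The rate rises from $k^{-1/2}$ toward one and then falls back abruptly. Spreading the sample over more rows makes their relative signs harder to find. Once there are $k_1^2$ rows, magnitudes alone reveal the left factor.

## 3. Proofs

### 3.1 Proof of Theorem 1

Let $\mathcal C$ be the set of matrices of rank at most $r$ with at most $k_1$ nonzero rows and $k_2$ nonzero columns. It contains $W^*$. The algorithm repeatedly estimates its own residual on unused rows and columns. The following lemma describes one round; in it, $n_1,n_2,m$ refer to a single block, while $n$ keeps its original meaning.

**Lemma 1.** *Fix $\Delta\in\mathcal C$ with $\|\Delta\|_F^2\le\nu$, and put $\tau=\nu+\sigma^2$. Suppose we observe the model with mixing matrix $\Delta$ on $C'\log n$ row groups of size $n_1$ and as many column groups of size $n_2$. Put $m=\gamma n_1n_2$, and let $\eta\le(2r\log n)^{-C'}$, where $C'$ is a large absolute constant. Assume*

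$$k_i\le\eta^2n_i\quad(i=1,2),\qquad (k_1+k_2)\tau/m\le\eta^2\nu, \tag{5}$$

*and that one specified condition among the following holds:*

- *(a) $k_1k_2\tau/m\le\eta^2\nu$;*
- *(b) $k_1\sqrt{n_2}\,\tau/m\le\eta^2\nu$;*
- *(c) $k_1\tau/\sqrt m\le\eta^2\nu$ and $k_1^2\le\eta^2n_1$;*
- *(d) $\sqrt{n_1n_2}\,\tau/m\le\eta^2\nu$ and $n_1\le n_2$.*

*A polynomial-time procedure that does not use $\nu$ returns $\widehat\Delta$ with $\|\widehat\Delta-\Delta\|_F^2\lesssim r\sqrt\eta\,\nu$, except with probability $O(\eta\log^8n+n^{-5})$.*

*Proof.* Let $d_l$ and $c_l$ be the Euclidean norms of row $l$ and column $l$ of $\Delta$. Moments of Gaussian polynomials are bounded throughout by (F1) and Hölder's inequality. We use four elementary tools.

First, suppose a scalar statistic has mean squared error at most $V$. The median of $\Theta(\log n)$ independent copies has error at most $2\sqrt V$, except with probability $n^{-10}$. Every scalar statistic below is replaced by such a median, computed on disjoint groups. There are $O(n^2)$ statistics, so their bounds hold simultaneously.

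Second, for any function $h(a,b,\xi)$, the block average $m^{-1}\sum_{\mathcal S}h(a_i,b_j,\xi_{ij})$ has mean $\mathbb Eh$ and variance at most

$$\frac{\mathbb Eh^2}m+\frac{\mathbb E(\mathbb E[h\mid a])^2}{n_1}+\frac{\mathbb E(\mathbb E[h\mid b])^2}{n_2}. \tag{6}$$

Indeed, two terms are independent unless they share a row or a column.

Third, let $\widehat z$ be a nearest point to $z+E$ in a set containing $z$. Then $\|\widehat z-z\|_F^2\le2\langle E,\widehat z-z\rangle$, so

$$\|\widehat z-z\|_F\le2\|E_{\operatorname{supp}(\widehat z-z)}\|_F. \tag{7}$$

Fourth, let $F$ have rank at most $r$, and let $\Pi$ project onto the top $r$ eigenvectors of a symmetric matrix $\widehat M$. Weyl's inequality gives $\lambda_{r+1}(\widehat M)\le\|\widehat M-FF^\top\|$, and hence

$$\|(I-\Pi)F\|_F^2\le2r\|\widehat M-FF^\top\|. \tag{8}$$

*Case (a).* Apply (6) to $h=Ya_lb_{l'}$, where the subscripts now denote coordinates. Its mean is $\Delta_{ll'}$, and the squared error is

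$$\lesssim \tau/m+c_{l'}^2/n_1+d_l^2/n_2.$$

Keep the $k_2$ entries of largest magnitude in each row, and then keep the $k_1$ longest rows. This is a nearest-point map onto the matrices with at most $k_1$ nonzero rows, each $k_2$-sparse. By (7), the total squared error is

$$\lesssim k_1k_2\tau/m+k_1\nu/n_1+k_2\nu/n_2\lesssim\eta^2\nu.$$

*Reduction of the other cases to a subspace.* Given a unit vector $z\in\mathbb R^{r_1}$, estimate $\Delta^\top z$ on fresh groups using $h=Y(z^\top a)b_{l'}$, and keep the $k_2$ coordinates of largest magnitude. By (5)–(7), the squared error is

$$\lesssim k_2\tau/m+\nu/n_1+k_2\nu/n_2\lesssim\eta^2\nu.$$

Thus, for a given orthogonal projector $\Pi$ of rank at most $r$, we can estimate $\Pi\Delta$ with squared error $O(r\eta^2\nu)$. It suffices to find $\Pi$ with

$$\|(I-\Pi)\Delta\|_F^2\lesssim r\sqrt\eta\,\nu, \tag{9}$$

or to do the same for $\Delta^\top$.

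*Cases (b) and (c).* Put $M=\Delta\Delta^\top$ and $w_l^2=d_l^2+\nu/k_1$. We construct $\widehat M$ with

$$|\widehat M_{ll'}-M_{ll'}|\lesssim\eta w_lw_{l'}\quad\text{for all }l,l'. \tag{10}$$

In case (c), use $h=\frac12(Y^2-\sigma^2)(a_la_{l'}-\mathbf 1_{l=l'})$. We have

$$\mathbb E[h\mid b]=(\Delta b)_l(\Delta b)_{l'},\qquad \mathbb E[h\mid a]=\tfrac12\|\Delta^\top a\|^2(a_la_{l'}-\mathbf 1_{l=l'}).$$

Its mean is therefore $M_{ll'}$. By (6), the error is $\lesssim\tau/\sqrt m+\nu/\sqrt{n_1}+d_ld_{l'}/\sqrt{n_2}$, which gives (10).

In case (b), use two row groups and one column group. From the first row group form

$$g_j=\frac1{\gamma n_1}\sum_{i:(i,j)\in\mathcal S}Y_{ij}a_i,$$

and form $g_j'$ in the same way from the second. The statistic is $n_2^{-1}\sum_jg_{jl}g'_{jl'}$.

Write $g_j=\Theta b_j+\varepsilon_j$, where $\Theta=n_1^{-1}\sum_ia_ia_i^\top\Delta$, and decompose $g_j'$ likewise. Row $l$ of $\Theta-\Delta$ has Euclidean length $O(\sqrt{\nu/n_1})=O(\eta w_l)$ in $L^4$. Since $\Theta$, $\Theta'$ and the $b_j$ are independent, and $n_2^{-1}\le\eta^2$,

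$$\Big\|\frac1{n_2}\sum_j(\Theta b_j)_l(\Theta'b_j)_{l'}-M_{ll'}\Big\|_2\lesssim\eta w_lw_{l'}.$$

Given the features, all the vectors $\varepsilon_j,\varepsilon_j'$ are independent and centered. The conditional variance of $\varepsilon_{jl}$ is at most

$$\frac1{\gamma n_1^2}\sum_i\big((a_i^\top\Delta b_j)^2+\sigma^2\big)a_{il}^2,$$

which has $L^2$ norm $O(\tau n_2/m)$. The two terms of the statistic that are linear in $\varepsilon,\varepsilon'$ consequently have $L^2$ norm $O((w_l+w_{l'})\sqrt{\tau/m})$. The bilinear term has $L^2$ norm $O(\tau\sqrt{n_2}/m)$. Conditions (5) and (b) now give (10).

In either case, symmetrize $\widehat M$ and let $\widehat I$ index its $k_1$ largest diagonal entries. Every set of at most $k_1$ indices has $\sum w_l^2\le2\nu$. Comparing $\widehat I$ with a set of the same size containing the row support of $\Delta$ gives

$$\sum_{l\notin\widehat I}d_l^2\lesssim\eta\nu.$$

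Also $\|(\widehat M-M)_{\widehat I\times\widehat I}\|_F\lesssim\eta\nu$. Applying (8) to this submatrix proves (9).

*Case (d).* Fix one row group, with feature matrix $A$, and put $\bar A=A/\sqrt{n_1}$. Except with probability $O(n^{-5})$, we have $\max_i\|\Delta^\top a_i\|^2\lesssim\nu\log n$, and by (F3) the columns of $\bar A$ on the row support of $\Delta$ have singular values in $[1/2,2]$. Condition on such an $A$.

Take one column group. Let $y_j$ be its $j$th observed column, with zeros at missing locations, and let $O_j$ be $y_jy_j^\top$ with the diagonal deleted. Put

$$\Gamma=\frac1{\gamma^2n_1n_2}\sum_jO_j.$$

The $O_j$ are independent. The matrix $\mathbb E\Gamma$ differs from $\bar AM\bar A^\top$ only on the diagonal, by $O(\nu\log n/n_1)$ in operator norm.

The identity $(O_j^2)_{ii'}=y_{ij}y_{i'j}\sum_{l\notin\{i,i'\}}y_{lj}^2$ shows that $\mathbb EO_j^2$ has diagonal entries $O(\gamma^2n_1\tau^2\log^2n)$ and off-diagonal entries $O(\gamma^3n_1\tau\nu\log^2n)$. Hence

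$$\|\mathbb EO_j^2\|\lesssim(\gamma^2n_1\tau^2+\gamma^3n_1^2\tau\nu)\log^2n.$$

Moreover, $\|O_j\|\le\|y_j\|^2$. Binomial and Gaussian tail bounds show that $\max_j\|y_j\|^2$ has $L^2$ norm $O(\tau(1+\gamma n_1)\log^3n)$. Applying (F2) after centering gives

$$\big(\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\big)^{1/2}\lesssim\log^4n\left(\frac{\tau\sqrt{n_1n_2}}m+\sqrt{\frac{\tau\nu n_1}m}+\frac{\tau n_1n_2}{m^2}+\frac{\tau n_1}m\right)\lesssim\eta\nu\log^4n.$$

Let $Z$ contain the top $r$ orthonormal eigenvectors of $\Gamma$. By Markov's inequality and (8), except with probability $O(\eta\log^8n)$,

$$\|(I-ZZ^\top)\bar A\Delta\|_F^2\lesssim r\sqrt\eta\,\nu.$$

For each column $z$ of $Z$, use the same rows and fresh column groups to compute

$$\frac{\sqrt{n_1}}m\sum_{(i,j)\in\mathcal S}z_iY_{ij}b_j.$$

Given $A$ and $Z$, its mean is the $k_2$-sparse vector $\Delta^\top\bar A^\top z$. Its columnwise summands are independent, and each coordinate has variance $O(\nu/n_2+\tau\log n/m)$. Medians and (7) give an estimate with squared error $O(\eta^2\nu\log n)$.

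Collect these estimates as the columns of $\widehat F$. Then $\|\bar A\Delta-Z\widehat F^\top\|_F^2\lesssim r\sqrt\eta\,\nu$. If $\Pi$ projects onto the column span of $\widehat F$, it follows that

$$\|\Delta(I-\Pi)\|_F^2\le4\|\bar A\Delta(I-\Pi)\|_F^2\lesssim r\sqrt\eta\,\nu.$$

This is (9) for $\Delta^\top$. ∎

We now prove the theorem. To *trim* a matrix, keep its $k_1$ longest rows, then its $k_2$ longest columns, and then truncate its singular value decomposition to rank $r$. The result lies in $\mathcal C$. Each operation is a nearest-point map onto a set containing $W^*$, so trimming multiplies the distance to $W^*$ by at most $8$.

Start with $\widehat W=0$ and run $J=\lceil10\log_2n\rceil$ rounds. Divide the rows and the columns into $\Theta(\log^2n)$ equal groups, discarding remainders, and give each round its own groups. A block has expected sample size $\gtrsim m/\log^4n$.

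Let $\nu_0=\max\{2\Lambda\sigma^2R_\Lambda,n^{-10}\}$. At the start of a round, put

$$\Delta=W^*-\widehat W,\qquad\nu=\max\{\|\Delta\|_F^2,\nu_0\}.$$

Subtracting $a_i^\top\widehat Wb_j$ from the observations produces fresh data with mixing matrix $\Delta$. Since $\Lambda R_\Lambda\le1/2$, we have $R_\Lambda\le\nu/(\Lambda(\nu+\sigma^2))$. Also

$$\sqrt{N_1N_2}=\min\{k_1k_2,\ k_1\sqrt{n_2},\ k_2\sqrt{n_1},\ \sqrt{n_1n_2}\}. \tag{11}$$

Thus the term attaining $G_\Lambda$ specifies one of the cases (a)–(d), after transposition if necessary. Lemma 1 applies with $r,k_1,k_2$ doubled and $\eta^2$ of order $\log^4n/\Lambda$.

For large $C$, the lemma returns $\widehat\Delta$ with squared error at most $\nu/128$. Replace $\widehat W$ by the trimmed version of $\widehat W+\widehat\Delta$. Its squared error is at most $\nu/2$, so after $J$ rounds $\|\widehat W-W^*\|_F^2\le\nu_0$.

Finally, (F3) and a union bound show that, except with probability $n^{-5}$, every set of $2k_1$ columns of $A$ has operator norm at most $2\sqrt{n_1}$, and every set of $2k_2$ rows of $B$ has operator norm at most $2\sqrt{n_2}$. The completion loss is then at most $16\nu_0$. Since $n\ge\Lambda$, the failure probabilities sum to less than $0.01$ for large $C$. ∎

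### 3.2 Proof of Theorem 2

Put $\alpha=Au$ and $\beta=B^\top v$, so that $X^*_{ij}=\sqrt\nu\,\alpha_i\beta_j$. The vector $(\alpha,\beta)$ is standard Gaussian, and $(\alpha,\beta,\mathcal Y)$ is independent of $(u,v)$.

Regard the rows and columns as the vertices of a complete bipartite graph. For a multi-index $p$ on these vertices, let $p^{(1)}$ and $p^{(2)}$ be its totals on rows and on columns, and write

$$h_p=\prod_ih_{p_i}(\alpha_i)\prod_jh_{p_j}(\beta_j).$$

Set $K=2D+2$ and $x_i=4DK/k_i$ for $i=1,2$. For large $C$ we have $x_i\le1/2$. Define

$$\Xi=\sum_{0<|p|\le K}x_1^{p^{(1)}}x_2^{p^{(2)}}\big(\mathbb E[h_p\mid\mathcal Y]\big)^2.$$

We first show that $\Xi$ controls the risk, and then bound its expectation.

**Lemma 2.** *Both expected losses in Theorem 2 are at least $\nu\big(1-18\sqrt{\mathbb E\Xi}-2K^2\mathbb E\Xi\big)$.*

*Proof.* Let $u',v'$ be independent copies of $u,v$, and put $\rho_1=u^\top u'$ and $\rho_2=v^\top v'$. Their odd moments vanish.

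The size of the intersection of the supports of $u$ and $u'$ has $j$th factorial moment at most $(k_1^2/r_1)^j\le1$. Its $t$th moment is therefore at most the number of partitions of $t$ points, which is at most $t^t$. The same holds for $v$, so

$$0\le\mathbb E\rho_i^t\le(K/k_i)^t\qquad(t\le K). \tag{12}$$

Let $H_I$ run over the orthonormal Hermite basis in the entries of $(A,B)$. Write $I\sim p$ if its degree in each feature vector is the corresponding coordinate of $p$. By (F4), independence and the multinomial theorem, every polynomial $\varphi(\alpha,\beta)$ satisfies

$$\sum_{I\sim p}\big(\mathbb E[\varphi H_I\mid\mathcal Y]\big)^2=\big(\mathbb E[\varphi h_p\mid\mathcal Y]\big)^2\,\mathbb E\rho_1^{p^{(1)}}\,\mathbb E\rho_2^{p^{(2)}}. \tag{13}$$

Fix $\mathcal Y$. An entry of the estimator is now a fixed polynomial $f$ of degree at most $D$. In this proof, norms and inner products of polynomials refer to the standard Gaussian law. Put $L_t=\sum_{|I|=t}\mathbb E[H_I\mid\mathcal Y]H_I$. Then

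$$\mathbb E[f^2\mid\mathcal Y]-\|f\|_2^2=\sum_{t=1}^{2D}\langle f^2,L_t\rangle.$$

Hölder's inequality and (F1) give

$$|\langle f^2,L_t\rangle|\le\|f\|_{2+1/D}^2\|L_t\|_{2D+1}\le e(2D)^{t/2}\|f\|_2^2\|L_t\|_2.$$

By (12) and (13), $\sum_{t=1}^{2D}(4D)^t\|L_t\|_2^2\le\Xi$. Cauchy–Schwarz therefore bounds the sum of the inner products in absolute value by $e\sqrt\Xi\,\|f\|_2^2$. Consequently,

$$\mathbb E[f^2\mid\mathcal Y]\ge\tfrac12\|f\|_2^2\qquad\text{when }\Xi\le1/36. \tag{14}$$

For a scalar target $Z$, define $T(Z)=\sum_{|I|\le D}(\mathbb E[ZH_I\mid\mathcal Y])^2$. Then $|\mathbb E[Zf\mid\mathcal Y]|\le\sqrt{T(Z)}\|f\|_2$. On the event in (14), minimizing over $\|f\|_2$ gives

$$\mathbb E[(f-Z)^2\mid\mathcal Y]\ge\mathbb E[Z^2\mid\mathcal Y]-2T(Z). \tag{15}$$

For $Z=X^*_{ij}$, apply (13) with $\varphi=\alpha_i\beta_j$. By (F4), $\alpha_i\beta_jh_p$ is a combination of at most four terms $h_q$, where $q=p\pm e_i\pm e_j$, with coefficients at most $D+1$. The index $q=0$ arises only from $p=e_i+e_j$, whose weight in (13) is zero.

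Fix $q\ne0$ and compare the weights of $p$ and $q$. Lowering the row index contributes an extra factor $x_1$. Raising it contributes $1/x_1$, but requires $q_i>0$, which holds for at most $K$ rows. Columns behave in the same way. Since $k_i\le n_i$,

$$\frac1{n_1n_2}\sum_{i,j}T(X^*_{ij})\le\nu K^2\Big(x_1+\frac K{n_1x_1}\Big)\Big(x_2+\frac K{n_2x_2}\Big)\Xi\le\nu K^2\Xi.$$

For the targets $W^*_{ll'}=\sqrt\nu\,u_lv_{l'}$, summing over $l,l'$ raises each exponent of $\rho_1,\rho_2$ in the calculation of (13) by one. The term $p=0$ vanishes, so $\sum_{l,l'}T(W^*_{ll'})\le\nu\Xi$.

Finally, $\mathbb P(\Xi>1/36)\le36\,\mathbb E\Xi$. Since $\mathbb E(X^*_{ij})^4=9\nu^2$ and $\|W^*\|_F^2=\nu$, this event carries at most $18\nu\sqrt{\mathbb E\Xi}$ of either expected squared signal. Integrating (15) over its complement proves the lemma. ∎

**Lemma 3.** *Under the assumptions of Theorem 2, there is an absolute constant $C_1$ such that, for all sufficiently large $C$,*

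$$\mathbb E\Xi\le(2D\log n)^{C_1}/\Lambda+n^{-K}.$$

*Proof.* We clip the signal, replace each observation by a simpler channel that is at least as informative, and then count subgraphs.

*Step 1: clipping.* Let $\kappa^2=C_2K\log n$, where $C_2$ is a large absolute constant. Let $\psi(z)$ be $z/\kappa$ clipped to $[-1,1]$. Define $\mathcal Y^\circ$ using the same sample and noise as $\mathcal Y$, but with signal $\sqrt\nu\,\kappa^2\psi(\alpha_i)\psi(\beta_j)$. The two observations agree except with probability at most $\delta=4ne^{-\kappa^2/2}$.

For $|p|\le K$, write $g(\mathcal Y)=\mathbb E[h_p\mid\mathcal Y]$, and let $\bar g$ be $g$ clipped at $\pm\delta^{-1/6}$. Since $\mathbb Eg^4\le9^K$ by (F1), we have $\mathbb E(g-\bar g)^2\le9^K\delta^{1/3}$. The least-squares property of conditional expectation gives

$$\begin{aligned}\mathbb E\big(\mathbb E[h_p\mid\mathcal Y^\circ]\big)^2&\ge\mathbb E\big[2h_p\bar g(\mathcal Y^\circ)-\bar g(\mathcal Y^\circ)^2\big]\\&\ge\mathbb E\big[2h_p\bar g(\mathcal Y)-\bar g(\mathcal Y)^2\big]-5\delta^{1/3}\\&\ge\mathbb Eg^2-(9^K+5)\delta^{1/3}.\end{aligned}$$

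There are at most $(2n+1)^K$ such indices. For large $C_2$, replacing $\mathcal Y$ by $\mathcal Y^\circ$ therefore decreases $\mathbb E\Xi$ by at most $n^{-K}$.

*Step 2: channel comparison.* Consider one entry, with input $t=\psi(\alpha_i)\psi(\beta_j)\in[-1,1]$. With probability $\gamma$, its channel outputs a rescaling of $\mu t+\xi$, where $\mu=\sqrt\nu\,\kappa^2/\sigma$. Replace this by a channel with three labeled outcomes:

- with probability $\gamma_1$, a sign $z\in\{\pm1\}$ of mean $t$;
- with probability $\gamma_2$, the exact value $t$;
- otherwise, no output.

For a large absolute constant $C_0$, take $(\gamma_1,\gamma_2)=(C_0\gamma\mu^2,C_0\gamma\mu^4)$ if $2C_0\mu^2\le1$. Otherwise, including when $\sigma=0$, take $(0,\gamma)$. With $s=\nu/(\nu+\sigma^2)$, both choices satisfy

$$\gamma_1+\gamma_2\lesssim\kappa^4\gamma s,\qquad\gamma_2\lesssim\kappa^8\gamma s^2. \tag{16}$$

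We claim that, for any joint law of the input $t$ and a square-integrable variable $\varphi$, the replacement does not decrease the variance of the conditional mean of $\varphi$. For the second choice this is immediate, since the old output can be simulated from the new one.

For the first choice, we may assume that $\varphi$ is a centered function of $t$. Put $\ell(t,y)=\exp(\mu ty-\mu^2t^2/2)$. As $\mu\le1$,

$$\ell(t,y)\ge e^{-|y|-1/2},\qquad|\ell(t,y)-1-\mu ty|\lesssim\mu^2(1+y^2)e^{|y|}.$$

If $\phi$ is the standard Gaussian density, the old variance is therefore

$$\gamma\int\frac{(\mathbb E[\varphi\,\ell(t,y)])^2}{\mathbb E\,\ell(t,y)}\,\phi(y)\,dy\le C_0\gamma\big(\mu^2(\mathbb E[\varphi t])^2+\mu^4\mathbb E\varphi^2\big).$$

The new variance is at least $\gamma_1(\mathbb E[\varphi z])^2+\gamma_2\mathbb E\varphi^2$, and $\mathbb E[\varphi z]=\mathbb E[\varphi t]$. This proves the claim.

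The channels are independent given $(\alpha,\beta)$. We may thus replace them one at a time, applying the claim conditionally on all other outputs. No replacement decreases the second moment of the conditional mean of any $h_p$.

*Step 3: counting subgraphs.* Let $\mathcal H$ be the graph of entries that produce an output. Let $U$ be the set of vertices incident to an exact output. Reveal also the magnitudes $|\alpha_i|$ and $|\beta_j|$ on $U$, and call the resulting observation $\mathcal Z$.

Condition on the outcome labels and these magnitudes. The vertex variables remain independent and symmetric, and those outside $U$ remain standard Gaussian. What is left of $\mathcal Z$ is one sign $z_{ij}$ per edge, with likelihood proportional to

$$\prod_{(i,j)\in\mathcal H}\big(1+z_{ij}\psi_{ij}(\alpha_i)\psi_{ij}(\beta_j)\big).$$

Here $\psi_{ij}$ is $\psi$ for a sign output and $\operatorname{sgn}$ for an exact output. Both functions are odd. Expanding the product shows that $\mathbb E[h_p\mid\mathcal Z]=0$ unless some edge set $F\subseteq\mathcal H$ satisfies, at every vertex $w$,

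$$\deg_F(w)\equiv p_w\pmod2,\qquad p_w>0\ \Longrightarrow\ w\in V(F)\cup U. \tag{17}$$

Here $V(F)$ is the set of endpoints of $F$. The outcome labels are independent of $(\alpha,\beta)$, and $\mathbb Eh_p^2=1$. By conditional Jensen, $\mathbb E(\mathbb E[h_p\mid\mathcal Z])^2$ is thus at most the probability that such an $F$ exists.

Let $\Sigma$ be the sum of these probabilities over $p\ne0$, with the weights used in $\Xi$. Steps 1 and 2 give $\mathbb E\Xi\le\Sigma+n^{-K}$.

Take a union bound over $F$, and sum first over the indices $p$ allowed by (17). Write $x_w=x_1$ for a row and $x_w=x_2$ for a column. A vertex of $F$ contributes at most $2x_w$ if its degree is odd, and at most $2$ otherwise. A vertex of $U\setminus V(F)$ contributes at most $e^{2x_w^2}$.

The set $U\setminus V(F)$ depends only on edges outside $F$, and $|V(F)|\le2|F|$. With $\lambda=4(\gamma_1+\gamma_2)$, we obtain

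$$1+\Sigma\le\Big(\sum_F\lambda^{|F|}\prod_{w:\ \deg_F(w)\text{ odd}}x_w\Big)\ \mathbb E\exp\Big(2\sum_{w\in U}x_w^2\Big). \tag{18}$$

Put $\bar m=\lambda n_1n_2$. By (4) and (16), $\bar m\lesssim\kappa^4\sqrt{N_1N_2}/\Lambda$. In particular, $\lambda^2n_1n_2\le1/2$ for large $C$.

Every $F$ is an edge-disjoint union of simple cycles and simple paths, with the odd-degree vertices serving as the path endpoints, once each. The first factor of (18) is therefore at most the exponential of the total weight of all such cycles and paths. Sum the geometric series for cycles, row–column paths, row–row paths and column–column paths. The total weight is at most

$$2\left(\frac{\bar m^2}{n_1n_2}+x_1x_2\bar m+\frac{x_1^2\bar m^2}{n_2}+\frac{x_2^2\bar m^2}{n_1}\right). \tag{19}$$

By (11), this is at most $(2D\log n)^{O(1)}/\Lambda$.

Different rows belong to $U$ independently, each with probability at most $\min\{1,\gamma_2n_2\}$. The corresponding statement holds for columns. Cauchy–Schwarz therefore bounds the logarithm of the second factor of (18) by

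$$4\sum_{i=1}^2x_i^2\min\{n_i,\gamma_2n_1n_2\}\lesssim\sum_{i=1}^2x_i^2\min\{n_i,\kappa^8ms^2\}. \tag{20}$$

For each $i$, either $n_i<k_i^2/\Lambda$, or (4) gives $ms^2\le k_i^2/\Lambda^2$. Hence (20) is also at most $(2D\log n)^{O(1)}/\Lambda$. The implied exponents do not depend on $C$. For large $C$, the sum of (19) and (20) is below one, and (18) proves the lemma. ∎

Since $n\ge\Lambda$, Lemma 3 gives $18\sqrt{\mathbb E\Xi}+2K^2\mathbb E\Xi\le0.01$ for large $C$. Lemma 2 now proves Theorem 2. ∎
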